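# Count, Don't Charge: A Short Proof for Streaming Submodular Maximization with Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main result of Feldman, Karbasi and Kazemi (2018) on one-pass submodular maximization over a $p$-matchoid. That result provides approximation ratios of $4p$ for monotone objectives and $2p+2\sqrt{p(p+1)}+1$ for general non-negative ones, with $O(k)$ memory and $O(km/p)$ expected queries per element. Its original proof records the algorithm's exchanges in directed graphs and routes charges through them. We replace this construction with one inequality, proved by comparing the size of a set with its rank. No guarantee is weakened, and the argument also applies to the original algorithm.

## 1 Introduction

Many data summarization tasks ask for a feasible set maximizing a submodular function. When the data arrives as a stream, a natural strategy is to keep a single feasible summary, and to admit a new element only if it is worth substantially more than the elements it would displace.

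Varadaraja [2011] analyzed such a rule for linear objectives over the intersection of $p$ matroids. Chakrabarti and Kale [2015] used it to get a $4p$-approximation for monotone submodular objectives, and Chekuri et al. [2015] obtained this ratio for $p$-matchoids. Feldman et al. [2018] then showed that ignoring all but a random $\Theta(1/p)$ fraction of the stream preserves the ratio $4p$, and also yields the ratio $4p+2-o(1)$ without monotonicity (the journal version is [Harshaw et al., 2022]).

The algorithm of Feldman et al. is simple, but its analysis rests on a mapping from the optimal solution to multi-sets of accepted elements (their Proposition 8). To build this mapping, they define an exchange graph for every matroid and show that it is acyclic. They then inject independent sets into its sinks by induction, compare marginal values along its paths, and count how often each kind of element is charged. The later analyses we know either keep this machinery or treat narrower constraints (see Table 1).

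**Table 1.** Analyses of related one-pass algorithms.

| Constraint | Main combinatorial tool | Reference |
|---|---|---|
| $p$-matchoid | Exchange graphs | Chekuri et al. 2015; Feldman et al. 2018 |
| Matching, $b$-matching | Dual variables on vertices | Levin and Wajc 2021 |
| Two matroids | Local ratio and matroid kernels | Garg et al. 2021 |
| Matroid, $p$-matchoid | Exchange graphs | Balkanski et al. 2024 |
| $p$-matchoid | One rank count | This paper |

We prove the full result of Feldman et al. with no graphs and no mapping. Their role is taken by Proposition 6, whose proof uses only that deleting an element of a circuit preserves rank. That proof never asks whether, when or why an element left the solution.

### 1.1 Additional Related Work

The charging argument is also used by Huang et al. [2020] for multi-pass algorithms and by Dütting et al. [2023] for dynamic ones. Levin and Wajc [2021] gave an alternative, primal-dual proof of the result of Feldman et al. for the special case of matchings. For a single matroid, better ratios are now known through more involved algorithms [Feldman et al., 2022; Hajiaghayi et al., 2026].

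### 1.2 Our Technique

Every element has a *weight*, which is its marginal value on arrival, and a *price*, which measures the weight it would displace. Let $A$ be the set of elements ever accepted. We show that, for every feasible set $T$, the total price of $A\cup T$ is at most $p$ times the total weight of $A\setminus T$. The reason is that an element whose price in some matroid exceeds $t$ closes a circuit with earlier accepted elements of weight above $t$. Since $T$ has no circuits, each such dependency requires an additional heavy element outside $T$.

Several ingredients are borrowed. The exchange rule is that of Varadaraja [2011] and Chekuri et al. [2015], and fixing weights on arrival is due to Chakrabarti and Kale [2015]. The subsampling, the parameter values and the balancing of the two outcomes of each coin come from Feldman et al. [2018]. We phrase this balancing element by element, much as Levin and Wajc [2021] do.

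Integrating ranks over weight thresholds is a classical device. The closest use of it that we know is Lemma 3 of Garg et al. [2021], which concerns a local ratio algorithm that keeps an infeasible set and a separate weight function for each of two matroids. Our contribution is to show that a count of this kind, applied to $A\cup T$, handles the exchange algorithm for every $p$ and leaves exactly the slack that subsampling needs.

## 2 Preliminaries

We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(u\mid S)$ for $f(S+u)-f(S)$. A function $f\colon 2^{\mathcal N}\to\mathbb R$ is *submodular* if $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. It is *monotone* if all its marginals are non-negative. For a function $h$ on elements, $h(S)$ means $\sum_{u\in S}h(u)$.

A *circuit* of a matroid is a minimal dependent set, and the *rank* of a set is the size of its largest independent subset. We need two textbook facts [Schrijver, 2003, Chapter 39].

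- **(M1)** If $S$ is independent and $S+u$ is not, then $S+u$ contains a unique circuit $C$. For $x\in S$, the set $S-x+u$ is independent exactly when $x\in C$.
- **(M2)** If $u$ lies on a circuit contained in $X$, then $X-u$ and $X$ have the same rank.

A *$p$-matchoid* on $\mathcal N$ is given by matroids $\mathcal M_\ell=(\mathcal N_\ell,\mathcal I_\ell)$, $1\le\ell\le m$, with each element lying in at most $p$ of the sets $\mathcal N_\ell\subseteq\mathcal N$. A set $S$ is *feasible* if $S\cap\mathcal N_\ell\in\mathcal I_\ell$ for all $\ell$. Let $k\geq 1$ be the largest size of a feasible set, and fix a feasible set $OPT$ maximizing $f$.

The elements arrive in an arbitrary order $u_1,\dots,u_n$, fixed in advance. An algorithm has a value oracle for $f$ and an independence oracle for each matroid. It is an *$\alpha$-approximation* if its output $S$ is feasible and $\alpha\cdot\mathbb E[f(S)]\ge f(OPT)$. With the shorthand $f(u_i:T)=f(u_i\mid T\cap\{u_1,\dots,u_{i-1}\})$, every set $T$ satisfies the telescoping identity

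$$f(T)=f(\varnothing)+\sum_{u\in T}f(u:T).\tag{1}$$

These are the two statements of Feldman et al. [2018] that we prove.

**Theorem 1.** *Maximizing a non-negative monotone submodular function over a $p$-matchoid admits a one-pass $4p$-approximation with $O(k)$ memory and an expected $O(km/p)$ value and independence queries per element.*

**Theorem 2.** *Maximizing a non-negative submodular function over a $p$-matchoid admits a one-pass $\big(2p+2\sqrt{p(p+1)}+1\big)$-approximation with the same memory and query bounds.*

## 3 Algorithm

Let $f$ be non-negative and submodular. Fix a parameter $c>0$, and set

$$q=\frac1{(1+c)p+1},\qquad\text{so that}\qquad 1-q=(1+c)pq.$$

Both theorems are obtained from Algorithm 1. It is a version of the Sample-Streaming algorithm of Feldman et al. in which weights are never updated. Section 3.2 treats the original version.

> **Algorithm 1: Sample-Streaming with fixed weights**
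>
> Start with $S_0=\varnothing$. When $u_i$ arrives, toss an independent coin. With probability $1-q$, set $S_i=S_{i-1}$. Otherwise, do the following.
>
> 1. Give $u_i$ the *weight* $w(u_i)=f(u_i\mid S_{i-1})$.
> 2. For each $\ell$ such that $(S_{i-1}+u_i)\cap\mathcal N_\ell$ contains a circuit $C_{i,\ell}$ of $\mathcal M_\ell$, let $x_{i,\ell}$ be a minimum weight element of $C_{i,\ell}-u_i$, and set $\pi_\ell(u_i)=w(x_{i,\ell})$. For every other $\ell$, set $\pi_\ell(u_i)=0$.
> 3. Let $U_i$ be the set of the chosen elements $x_{i,\ell}$, and give $u_i$ the *price* $\pi(u_i)=\sum_\ell\pi_\ell(u_i)$.
> 4. If $w(u_i)\ge(1+c)\pi(u_i)$, *accept* $u_i$ by setting $S_i=(S_{i-1}\setminus U_i)+u_i$. Otherwise, set $S_i=S_{i-1}$.
>
> Output $S_n$.

Ties are broken by arrival order. If Step 2 finds the circuit $\{u_i\}$, then $u_i$ is discarded. Such an element lies in no feasible set and does not affect the solution, so we omit it from $\mathcal N$ when analyzing the approximation ratio.

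**Observation 3.** *Every $S_i$ is feasible. Algorithm 1 needs $O(k)$ memory and an expected $O(km/p)$ queries per element.*

*Proof.* Removing $U_i$ breaks the unique circuit of each violated matroid, so feasibility follows by induction. The algorithm stores only the current solution, its weights and the set $U_i$, and it can accumulate the price one matroid at a time. By (M1), a sampled element costs two value queries and at most $m(k+1)$ independence queries. Other elements cost nothing, and $q<1/p$. ∎

For the analysis, we define $w$, $\pi_\ell$, $\pi$ and $C_{i,\ell}$ by Steps 1–3 for *every* element $u_i$, sampled or not. These quantities are determined by the first $i-1$ coins. Let $A$ be the set of all accepted elements. By induction on the arrivals, all the values $\pi_\ell(u)$ and all weights of accepted elements are non-negative, and

$$w(u)\ge(1+c)\pi(u)\ge\pi_\ell(u)\ge0\qquad\text{for all }u\in A\text{ and all }\ell.\tag{2}$$

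The next two lemmas are routine. The first lets us work with $w$ in place of $f$, and the second bounds the weight lost in exchanges.

**Lemma 4.** *We have $f(S_n)\ge f(\varnothing)+w(S_n)$ and $f(A\cup OPT)\le f(\varnothing)+w(A\cup OPT)$.*

*Proof.* Elements enter the solution only on arrival, so

$$S_n\cap\{u_1,\dots,u_{i-1}\}\subseteq S_{i-1}\subseteq(A\cup OPT)\cap\{u_1,\dots,u_{i-1}\}.$$

Submodularity gives $f(u_i:S_n)\ge w(u_i)\ge f(u_i:A\cup OPT)$. Now apply (1). ∎

**Lemma 5.** *We have $w(A)\le w(S_n)+\pi(A)$ and $\pi(A)\le w(S_n)/c$.*

*Proof.* Accepting $u$ removes elements of total weight at most $\pi(u)$, which gives the first inequality. The second follows from the first, since $(1+c)\pi(A)\le w(A)$ by (2). ∎

The matroids enter the analysis of the approximation ratio only through the following inequality, which is proved in Section 3.1.

**Proposition 6.** *In every execution, every feasible set $T$ satisfies $\pi(A\cup T)\le p\cdot w(A\setminus T)$.*

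It leads to a bound that serves both the monotone and the non-monotone case.

**Theorem 7.** $\displaystyle \mathbb E[f(A\cup OPT)]\le\frac{(1+c)^2p}{c}\cdot\mathbb E[f(S_n)]$.

*Proof.* We claim that every element $u$ satisfies

$$\mathbb E\big[\mathbf 1[u\notin A]\cdot\big(w(u)-(1+c)\pi(u)\big)\big]\le(1+c)p\cdot\mathbb E\big[\mathbf 1[u\in A]\cdot w(u)\big].$$

Condition on the coins preceding $u$, which fixes $w(u)$ and $\pi(u)$. If $w(u)<(1+c)\pi(u)$, then $u\notin A$, so the left side is negative and the right side is zero. Otherwise, $u\in A$ with probability $q$. The left side is then at most $(1-q)w(u)=(1+c)pq\cdot w(u)$, which equals the right side.

Summing the claim over $u\in OPT$ bounds $\mathbb E[w(OPT\setminus A)]$. Together with Lemma 4, this gives

$$\mathbb E[f(A\cup OPT)]\le f(\varnothing)+\mathbb E\Big[w(A)+(1+c)\big(\pi(OPT\setminus A)+p\cdot w(OPT\cap A)\big)\Big].\tag{3}$$

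For $T=OPT$, Proposition 6 rearranges to

$$\pi(OPT\setminus A)+p\cdot w(OPT\cap A)\le p\cdot w(A)-\pi(A).$$

Hence, using the two inequalities of Lemma 5 in turn, the expression inside the last expectation of (3) is at most

$$
\begin{aligned}
\big((1+c)p+1\big)w(A)-(1+c)\pi(A)
&\le\big((1+c)p+1\big)w(S_n)+\big((1+c)p-c\big)\pi(A)\\
&\le\frac{(1+c)^2p}{c}\cdot w(S_n).
\end{aligned}
$$

The theorem follows because $w(S_n)\le f(S_n)-f(\varnothing)$ by Lemma 4, while $f(\varnothing)\ge0$ and $(1+c)^2p/c\ge1$. ∎

*Proof of Theorem 1.* Take $c=1$. Monotonicity and Theorem 7 give $f(OPT)\le\mathbb E[f(A\cup OPT)]\le4p\cdot\mathbb E[f(S_n)]$. Observation 3 supplies the resource bounds. ∎

For Theorem 2, monotonicity is replaced by a known sampling lemma. We include its standard proof for completeness.

**Lemma 8** (Buchbinder et al. [2014, Lemma 2.2]). *If $g$ is non-negative and submodular, and a random set $B$ satisfies $\Pr[u\in B]\le q$ for all $u$, then $\mathbb E[g(B)]\ge(1-q)g(\varnothing)$.*

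*Proof.* List the elements as $v_1,\dots,v_n$ so that $q_j=\Pr[v_j\in B]$ is non-increasing. Put $V_j=\{v_1,\dots,v_j\}$, $q_0=1$ and $q_{n+1}=0$. By telescoping and submodularity, $g(B)\ge g(\varnothing)+\sum_{v_j\in B}g(v_j\mid V_{j-1})$. Therefore,

$$\mathbb E[g(B)]\ge g(\varnothing)+\sum_{j=1}^nq_j\big(g(V_j)-g(V_{j-1})\big)=\sum_{j=0}^n(q_j-q_{j+1})g(V_j)\ge(1-q)g(\varnothing).\qquad∎$$

*Proof of Theorem 2.* Only sampled elements are accepted, so Lemma 8 applies to $B=A$ and $g(S)=f(S\cup OPT)$. It gives $\mathbb E[f(A\cup OPT)]\ge(1-q)f(OPT)$. By Theorem 7, the approximation ratio is at most

$$\frac{(1+c)^2p}{c(1-q)}=\frac{(1+c)\big((1+c)p+1\big)}{c}=2p+1+cp+\frac{p+1}{c}.$$

For $c=\sqrt{1+1/p}$, this equals $2p+2\sqrt{p(p+1)}+1$. Observation 3 again supplies the resource bounds. ∎

### 3.1 Proof of Proposition 6

Fix a matroid $\mathcal M_\ell$ and a threshold $t\ge0$, and let

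$$X=\big(T\cup\{u\in A: w(u)>t\}\big)\cap\mathcal N_\ell,\qquad Y=\{u\in A\cup T:\pi_\ell(u)>t\}.$$

For each $u_i\in Y$, the circuit $C_{i,\ell}$ exists and is contained in $X$. Indeed, its elements other than $u_i$ were accepted before $u_i$ arrived, and have weight at least $\pi_\ell(u_i)>t$. The element $u_i$ itself either lies in $T$, or lies in $A$ and has weight above $t$ by (2).

Delete the elements of $Y$ from $X$, latest first. When $u_i$ is deleted, its circuit $C_{i,\ell}$ is still intact, so by (M2) the rank never changes. Since $T\cap\mathcal N_\ell$ is an independent subset of $X$,

$$|T\cap\mathcal N_\ell|\le\operatorname{rank}_\ell(X)=\operatorname{rank}_\ell(X\setminus Y)\le|X|-|Y|.$$

Thus $|Y|\le|X\setminus T|$, that is,

$$\big|\{u\in A\cup T:\pi_\ell(u)>t\}\big|\le\big|\{u\in(A\setminus T)\cap\mathcal N_\ell: w(u)>t\}\big|.$$

Integrating over $t\ge0$ gives $\pi_\ell(A\cup T)\le w((A\setminus T)\cap\mathcal N_\ell)$. Summing over $\ell$ proves the proposition, because each element of $A\setminus T$ has non-negative weight and lies in at most $p$ of the sets $\mathcal N_\ell$. ∎

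### 3.2 The Original Algorithm

The proofs of Theorems 1 and 2 are complete. We now check that the same argument covers Sample-Streaming exactly as Feldman et al. state it. That algorithm chooses $x_{i,\ell}\in C_{i,\ell}-u_i$ to minimize the current value $f(x:S_{i-1})$, and its prices are

$$\pi_\ell(u_i)=f(x_{i,\ell}:S_{i-1}),\qquad\pi(u_i)=\sum_{x\in U_i}f(x:S_{i-1}),$$

with $\pi_\ell(u_i)=0$ when there is no circuit. Steps 1 and 4 are unchanged. Computing the current values takes $O(k)$ queries per sampled element, so Observation 3 still holds.

For $x\in A$, let $\bar w(x)$ be the value of $f(x:S_j)$ at the last solution $S_j$ containing $x$. Once $x$ has arrived, the part of the solution preceding it can only shrink. Hence $w(x)\le f(x:S_j)\le\bar w(x)$ whenever $x\in S_j$. By induction these values are all non-negative, so $0\le\pi_\ell(u)\le\pi(u)\le\sum_{\ell'}\pi_{\ell'}(u)$ for every $u$.

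Inequality (2), Lemma 4 and Inequality (3) therefore hold with the same proofs. Since $w\le\bar w$ on $A$, we may replace $w$ by $\bar w$ in (2) and (3). The three facts used after (3) also hold for $\bar w$:

- Proposition 6 holds by the proof in Section 3.1, because every $x\in C_{i,\ell}-u_i$ has $\bar w(x)\ge\pi_\ell(u_i)$, and $\pi\le\sum_\ell\pi_\ell$.
- Lemma 5 holds because $\bar w(U_i)=\pi(u_i)$ for every accepted $u_i$.
- We have $\bar w(S_n)=f(S_n)-f(\varnothing)$ by (1).

Thus Theorem 7, and with it both approximation ratios, holds for the original algorithm.

## 4 Conclusion

We proved the guarantees of subsampled streaming over $p$-matchoids from the inequality $\pi(A\cup T)\le p\cdot w(A\setminus T)$. The term $\pi(A)$ on its left replaces the separate accounting for evicted elements in the original proof. The absence of $A\cap T$ from its right pays for the optimal elements lost to subsampling. Both effects come from a single rank count.

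## References

- E. Balkanski, S. DiSilvio, A. Kuhnle and C. Peng. Submodular maximization in exactly $n$ queries. arXiv:2406.00148, 2024.
- N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.
- A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming*, 154, 2015.
- C. Chekuri, S. Gupta and K. Quanrud. Streaming algorithms for submodular function maximization. *ICALP*, 2015.
- P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard and M. Zadimoghaddam. Fully dynamic submodular maximization over matroids. *ICML*, 2023. arXiv:2305.19918.
- M. Feldman, A. Karbasi and E. Kazemi. Do less, get more: Streaming submodular maximization with subsampling. *NeurIPS*, 2018. arXiv:1802.07098.
- M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson and R. Zenklusen. Streaming submodular maximization under matroid constraints. *ICALP*, 2022. arXiv:2107.07183.
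- P. Garg, L. Jordan and O. Svensson. Semi-streaming algorithms for submodular matroid intersection. *IPCO*, 2021. arXiv:2102.04348.
- M. Hajiaghayi, D. Mittal and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.
- C. Harshaw, E. Kazemi, M. Feldman and A. Karbasi. The power of subsampling in submodular maximization. *Mathematics of Operations Research*, 2022. arXiv:2104.02772.
- C.-C. Huang, T. Thiery and J. Ward. Improved multi-pass streaming algorithms for submodular maximization with matroid constraints. *APPROX*, 2020. arXiv:2102.09679.
- R. Levin and D. Wajc. Streaming submodular matching meets the primal-dual method. *SODA*, 2021. arXiv:2008.10062.
- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- A. B. Varadaraja. Buyback problem – approximate matroid intersection with cancellation costs. *ICALP*, 2011. arXiv:1009.5037.
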